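# MS-GT: Simultaneously Near-Optimal Computation, Traffic and Time for Strongly Convex Finite Sums on Fixed Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $m$ agents, where agent $i$ holds the average of $q_i$ smooth convex functions and the global objective is strongly convex with condition number $\kappa\ge2$. The graph is fixed, undirected, connected and known to the agents, who share a random seed. We propose a multiscale stochastic gradient tracking algorithm (MS-GT), which uses a leader and routing in place of gossip. Up to one logarithm, it consults every subset of the data of total weight $w$ in only $1+\sqrt{\kappa w}$ iterations per digit of accuracy, in expectation. It follows that one algorithm minimizes three expected costs at once: the gradient evaluations of each agent, the total number of messages, and the number of rounds when each agent evaluates at most one gradient per round. For every such graph, all sample sizes and every relative squared error $\varepsilon\le1/(2\kappa)$, each cost is within a factor $O(\log^2(m\max_i q_i))$ of a lower bound. The lower bounds hold in high dimension for all randomized algorithms whose numbers of rounds and evaluations are bounded independently of the dimension. On a square grid, the optimal number of messages per digit is $m+\sqrt{m\kappa}$ up to logarithms, whereas accelerated gossip methods send $m^{3/2}\sqrt\kappa$.

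## I. Introduction

In sensor networks and distributed learning, agents holding different amounts of data must fit a common model by communicating with their neighbors. They spend computation on gradients, energy on messages, and time waiting for both. We ask how small each cost can be on a given network, and whether lowering one must raise another.

Gradient tracking [2] gives linear convergence with a fixed step-size, but it evaluates full local gradients. S-DIGing [1] combines it with SAGA [3], so that each agent evaluates one sampled gradient per round. DSA [4] and GT-SAGA [5] are closely related. The guarantee in [1] deteriorates with the ratio of the largest to the smallest sample size, and its comparison of total costs is left to simulation.

Later work introduced acceleration. The counts in this section are per factor $\log(1/\varepsilon)$. Scaman et al. [6] obtained the optimal number of rounds in the worst case over graphs with a given spectral gap. With $q$ samples per agent, the methods of [7], [8] attain it using $q+\sqrt{q\kappa}$ oracle calls per agent. Metelev et al. [9] observed that the accompanying lower bound needs agent-dependent constants, and asked what is optimal under common constants. Liu, Chen and Luo [10] reduced the total number of gradients to order $mq+\sqrt{mq\kappa}$. On one machine, Wang and Zhang [11] treated unequal smoothness constants optimally by sequential sampling. Gradient sliding [12] separates the oracle costs of two summands.

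Gossip methods use every link in every communication round. Incremental and token methods [13], [14] save messages by activating few links at a time. Accelerated gradient descent on a spanning tree sends $m\sqrt\kappa$ messages [6]. On a star, agent sampling needs only $m+\sqrt{m\kappa}$ [15], but routing these messages through a grid cancels the gain. To our knowledge, the optimal message count on a general graph was not known. Nor was it known to be compatible with optimal computation and time.

Our results concern a known, fixed, connected, undirected graph with shared randomness. They assume convex smooth summands, a strongly convex sum, $\kappa\ge2$ and $\varepsilon\le1/(2\kappa)$. All costs are expectations. With $q=\max_iq_i$, the contributions are as follows.

1. MS-GT consults every set of summands of weight $w$ in $O(1+\sqrt{\kappa w}\log(mq))$ iterations (Theorem 1). The sampling rule does not depend on the set.

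2. Up to one logarithm, MS-GT simultaneously attains the following costs (Theorem 2). Here $D$ is the diameter, and $\Phi,\Gamma$ are the explicit graph quantities in (2).

| Resource | Cost |
|---|---|
| Gradients at agent $i$ | $q_i+\sqrt{\kappa q_i/m}$ |
| Messages, one vector each | $m+\sqrt\kappa\,\Phi$ |
| Rounds, at most one gradient per agent each | $q+\sqrt{\kappa q/m}+D+\sqrt\kappa\,\Gamma$ |

3. Up to one more logarithm, each cost is necessary on every such graph and for all sample sizes (Theorem 3). These bounds require sufficiently high dimension. They make no linear-span assumption and allow messages of any size.

Section II states the problem and Section III develops the algorithm. Sections IV and V prove the upper and lower bounds. Section VI gives examples, and Section VII concludes.

*Notations:* Norms are Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. The hop distance is $\operatorname{dist}$, and $\mathcal N_i(r)$ is the set of agents within distance $r$ of agent $i$. Radii are nonnegative integers.

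## II. Problem Definition

### A. Problem Formulation

The agents $\mathcal V=\{1,\dots,m\}$, with $m\ge2$, solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m\frac1{q_i}\sum_{h=1}^{q_i}f_i^h(x)=\sum_jw_jf_j(x).\tag{1}$$

Here $j=(i,h)$ indexes the instantaneous functions, $f_j=f_i^h$ and $w_j=1/(mq_i)$. This is the problem of [1] divided by $m$. An index set $J$ has weight $w(J)=\sum_{j\in J}w_j$.

**Assumption 1.** The graph is fixed, undirected and connected. The agents know the graph, the sizes $q_i$ and the constants below, and they share a random seed.

**Assumption 2.** Each $f_j$ is convex with $L$-Lipschitz gradient. The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

In one round, each agent may evaluate a batch of gradients of its own functions, at points chosen at the start of the round. It may then send one message to each neighbor. Its decisions are arbitrary measurable functions of the seed and of what it has seen. An algorithm is *single-gradient* if every batch has size at most one, as in S-DIGing.

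Let $x^*$ be the minimizer. An algorithm is *$\varepsilon$-accurate* on a class of problems if, on each of them, every agent outputs some $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$.

Put $\beta_i(r)=|\mathcal N_i(r)|/m$. The graph enters our bounds through its diameter $D$ and

$$\Phi=\frac1m\sum_{i}\sum_{r\ge0}\frac{1-\beta_i(r)}{\sqrt{\beta_i(r)}},\qquad \Gamma=\frac1m\sum_i\sum_{r\ge0}\sqrt{1-\beta_i(r)}.\tag{2}$$

### B. Problems of Interest

*1) Learning from unequal data sets:* Regularized logistic regression satisfies Assumption 2. One would like agents with few samples to do little work, even when another agent holds many.

*2) Estimation in sensor fields:* Regularized least squares also satisfies Assumption 2. Here the graph often resembles a planar grid, and the number of transmissions governs battery life [13].

## III. Algorithm Development

### A. Review of Gradient Tracking

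A gradient tracker is updated by adding a difference of gradients at two consecutive iterates. In S-DIGing, all agents contribute such a difference in every iteration.

We instead take differences over many time spans. A difference across $2^l$ iterations is needed only once every $2^l$ iterations, and it is estimated from about $4^l$ samples. A set of weight $w$ is then consulted at a rate of about $\sum_l2^{-l}\min\{1,4^lw\}\asymp\sqrt w$. The difficulty is to keep an accelerated rate, because each sampling error persists for many iterations.

### B. Multiscale Stochastic Gradient

Let $d=\lceil\log_4(mq)\rceil$. For $l=0,\dots,d$, define

$$a_l=\max\Big\{\frac1d,\frac1{(1+l)^2},\frac1{(1+d-l)^2}\Big\},\qquad b_l=\frac{4^l}{a_l^2},\qquad p_{jl}=\min\{1,b_lw_j\}.$$

Then $a_0=a_d=1$, $p_{jd}=1$, and $A:=\sum_la_l\le1+\pi^2/3<5$.

The *level* $\nu(k)$ of iteration $k$ is the largest $l\le d$ such that $2^l$ divides $k$. At an iteration of level $l$, each index $j$ enters the sample $S_k$ independently with probability $p_{jl}$. The tracker starts from $y_0=\nabla f(x_0)$. For $k\ge1$ and $l=\nu(k)$, it is

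$$y_k=y_{k-2^l}+\sum_{j\in S_k}\frac{w_j}{p_{jl}}\big(\nabla f_j(x_k)-\nabla f_j(x_{k-2^l})\big).\tag{3}$$

Nested estimators of this kind were introduced for nonconvex optimization in [16]. A binary-tree version appears in [17].

### C. The MS-GT Algorithm

The algorithm runs in stages of $T$ iterations, with

$$T=\lceil40\sqrt\kappa\rceil,\qquad\theta=\frac1{2\sqrt\kappa},\qquad\alpha=\frac1{2\sqrt{\mu L}}.$$

Let $u$ be the input of a stage. For each $l$, divide the iterations into consecutive blocks of length $2^l$, starting at $0$. Let $\bar z_k^l$ be the mean of the iterates $z_t$ over the block preceding that of $k$. In the first block, set $\bar z_k^l=u$.

**Algorithm 1: One stage of MS-GT**

1. Set $x_0=v_0=z_{-1}=u$ and $y_0=\nabla f(u)$.
2. For $k=0,\dots,T-1$, perform Steps 3 and 4.
3. If $k\ge1$, set $v_k=2z_{k-1}-z_{k-2}$ and
$$x_k=\frac{\theta v_k+\sum_{l\le\nu(k)}a_lx_{k-2^l}}{\theta+\sum_{l\le\nu(k)}a_l}.\tag{4}$$
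Then draw $S_k$ and compute $y_k$ by (3).
4. Set
$$z_k=\frac{\sum_{l=0}^da_l2^{-l}\bar z_k^l-\alpha y_k}{\sum_{l=0}^da_l2^{-l}}.\tag{5}$$
5. Return $u^+=\frac1T\sum_{k<T}x_k$.

The first stage starts from $0$, and each later stage starts from the preceding output.

The extrapolation $v_k$ follows Lan and Zhou [19]. Update (4) applies the negative momentum of Katyusha [18] at every time scale. Update (5) does the same for the anchoring used in [20].

### D. Network Implementation

A leader $o$, drawn uniformly from $\mathcal V$, performs (4) and (5). It stores $O(d)$ vectors, and no agent keeps a gradient table.

Let $V_k$ be the set of agents owning an index in $S_k$. The leader sends the two points in (3) down a tree that reaches $V_k$. These agents evaluate their sampled gradients one per round, and the results are summed on the way back. Each tree edge therefore carries at most three vectors per iteration. Lemma 5 supplies the tree. The whole schedule is determined by the shared seed, so no control messages are needed. After the last stage, the leader broadcasts the result.

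## IV. Convergence Analysis

Throughout this section, Assumptions 1 and 2 hold. Fix a stage and its input $u$. Write $F_k=f(x_k)-f(x^*)$, $G_k=\nabla f(x_k)$, and

$$\mathcal B(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle.$$

Jensen's inequality and the standard inequality for smooth convex functions [23, Thm. 2.1.5] give

$$\|\nabla f(x)-\nabla f(x')\|^2\le\sum_jw_j\|\nabla f_j(x)-\nabla f_j(x')\|^2\le2L\,\mathcal B(x,x').\tag{6}$$

Two nonnegative quantities will absorb all errors:

$$\mathcal X=\sum_{k=1}^{T-1}\sum_{l\le\nu(k)}a_l\,\mathcal B(x_{k-2^l},x_k),\qquad \mathcal Z=\sum_{k=0}^{T-1}\sum_{l=0}^da_l2^{-l}\|z_k-\bar z_k^l\|^2.$$

For $s\ge1$, let $\xi_s$ be the sum in (3) at iteration $s$, minus $G_s-G_{s-2^{\nu(s)}}$. Let $I_s=\{k<T:s\le k<s+2^{\nu(s)}\}$. Let $\mathbb E_s$ denote expectation conditional on the samples before iteration $s$.

**Lemma 1.** *We have $y_k-G_k=\sum_{s:\,k\in I_s}\xi_s$. Moreover, for $l=\nu(s)$,*

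$$\mathbb E_s\xi_s=0,\qquad\mathbb E_s\|\xi_s\|^2\le\frac{2L}{b_l}\mathcal B(x_{s-2^l},x_s).$$

*Proof.* The error $e_k=y_k-G_k$ satisfies $e_0=0$ and $e_k=e_{k-2^{\nu(k)}}+\xi_k$. At level $d$ all indices are sampled, so $\xi_k=e_k=0$. At lower levels, subtracting $2^{\nu(k)}$ deletes the lowest nonzero binary digit of $k$. The indices $s$ of level below $d$ visited by this recursion are exactly those with $k\in I_s$. This proves the first claim.

The point $x_s$ is determined before $S_s$ is drawn, so $\mathbb E_s\xi_s=0$. By independence,

$$\mathbb E_s\|\xi_s\|^2=\sum_j(p_{jl}^{-1}-1)w_j^2\|\nabla f_j(x_s)-\nabla f_j(x_{s-2^l})\|^2.$$

Now use $(p_{jl}^{-1}-1)w_j\le1/b_l$ and (6). ∎

We next bound $\Sigma=\sum_{k<T}\langle G_k,v_k-x^*\rangle$ from both sides.

**Lemma 2.** *For every realization of the samples,*

$$\theta\Sigma\ge\theta\sum_{k<T}F_k+F_{T-1}-AF_0+\mathcal X.$$

*Proof.* For $k\ge1$, update (4) says that $\theta(v_k-x_k)=\sum_{l\le\nu(k)}a_l(x_k-x_{k-2^l})$. Convexity gives $\langle G_k,x_k-x^*\rangle\ge F_k$. Hence

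$$\theta\langle G_k,v_k-x^*\rangle\ge\theta F_k+\sum_{l\le\nu(k)}a_l\big[F_k-F_{k-2^l}+\mathcal B(x_{k-2^l},x_k)\big].$$

For $k=0$, the left side is at least $\theta F_0$.

Sum over $k$. For each $l$, the differences $F_k-F_{k-2^l}$ telescope along the multiples of $2^l$. Their sum equals $F_{T-1}-F_0$ when $l=0$, and is at least $-F_0$ otherwise. ∎

**Lemma 3.** *We have*

$$\mathbb E\Sigma\le\frac A{2\alpha}\|u-x^*\|^2+4\alpha L\,\mathbb E\mathcal X+2\alpha L\,\mathbb EF_{T-1}.$$

*Proof.* Write $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\Sigma_1=\sum_k\langle y_k,z_k-x^*\rangle,\quad\Sigma_2=\sum_k\langle G_k,v_k-z_k\rangle,\quad\Sigma_3=\sum_k\langle G_k-y_k,z_k-x^*\rangle.$$

By (5), $\alpha y_k=\sum_la_l2^{-l}(\bar z_k^l-z_k)$. Therefore

$$2\alpha\Sigma_1=\sum_la_l\sum_k2^{-l}\big(\|\bar z_k^l-x^*\|^2-\|z_k-x^*\|^2\big)-\mathcal Z.$$

Fix $l$. By convexity, the positive terms of each block after the first sum to at most the subtracted terms of the preceding block. The positive terms of the first block sum to at most $\|u-x^*\|^2$. Thus

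$$\Sigma_1\le\frac A{2\alpha}\|u-x^*\|^2-\frac{\mathcal Z}{2\alpha}.\tag{7}$$

Put $\Delta_k=z_k-z_{k-1}=z_k-\bar z_k^0$, with $\Delta_{-1}=0$ and $G_T=0$. Since $v_k-z_k=\Delta_{k-1}-\Delta_k$, summation by parts gives $\Sigma_2=\sum_k\langle G_{k+1}-G_k,\Delta_k\rangle$. Apply Young's inequality, (6), and $\|G_{T-1}\|^2\le2LF_{T-1}$. As $a_0=1$, we obtain

$$\Sigma_2\le\alpha\sum_k\|G_{k+1}-G_k\|^2+\frac1{4\alpha}\sum_k\|\Delta_k\|^2\le2\alpha L(\mathcal X+F_{T-1})+\frac{\mathcal Z}{4\alpha}.\tag{8}$$

By Lemma 1, $\Sigma_3=-\sum_s\sum_{k\in I_s}\langle\xi_s,z_k-x^*\rangle$. Fix $s$ and let $l=\nu(s)$. For $k\in I_s$ we have $\bar z_k^l=\bar z_s^l$, which is determined before $S_s$ is drawn. We may therefore replace $x^*$ by $\bar z_k^l$ without changing the expectation. Since $|I_s|\le2^l$, Young's inequality gives

$$-\sum_{k\in I_s}\langle\xi_s,z_k-\bar z_k^l\rangle\le\frac{\alpha4^l}{a_l}\|\xi_s\|^2+\frac{a_l2^{-l}}{4\alpha}\sum_{k\in I_s}\|z_k-\bar z_k^l\|^2.$$

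By Lemma 1 and the choice of $b_l$, the first term has conditional mean at most $2\alpha La_l\mathcal B(x_{s-2^l},x_s)$. Intervals $I_s$ of equal level are disjoint, so

$$\mathbb E\Sigma_3\le2\alpha L\,\mathbb E\mathcal X+\frac{\mathbb E\mathcal Z}{4\alpha}.\tag{9}$$

Adding (7), (8) and (9) in expectation cancels $\mathcal Z$. ∎

To count the costs, define $\sigma(w)=\sum_{l=0}^d2^{-l}\min\{1,b_lw\}$.

**Lemma 4.** *For $w\ge0$,*

$$\sum_{k=1}^{T-1}\min\{1,b_{\nu(k)}w\}\le T\sigma(w),\qquad\sigma(w)\le\min\{2,4d\sqrt w\}.$$

*Moreover, $\sigma(1/(mq))\le600/\sqrt{mq}$.*

*Proof.* At most $T2^{-l}$ of the iterations $1,\dots,T-1$ have level $l$, which gives the first bound. Clearly $\sigma\le2$.

With $s=d\sqrt w$, we have $b_lw\le4^ls^2$. The terms of $\sigma(w)$ with $2^ls<1$ sum to at most $2s$, and so do the remaining terms.

Finally, $b_{d-t}\le4^{d-t}(1+t)^4$ and $2^d\le2\sqrt{mq}$. The last claim follows from $\sum_{t\ge0}2^{-t}(1+t)^4=300$. ∎

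**Theorem 1.** *Under Assumptions 1 and 2, one stage of MS-GT satisfies*

$$\mathbb Ef(u^+)-f(x^*)\le\tfrac12\big(f(u)-f(x^*)\big).$$

*For every index set $J$, the expected number of iterations of the stage with $S_k\cap J\ne\emptyset$ is at most*

$$1+T\sigma(w(J))=O\big(1+d\sqrt{\kappa w(J)}\big).\tag{10}$$

*Proof.* We have $4\theta\alpha L=1$ and $\theta/\alpha=\mu$. Lemmas 2 and 3 therefore give

$$\theta\sum_{k<T}\mathbb EF_k\le AF_0+\frac{A\mu}2\|u-x^*\|^2\le2AF_0.$$

By convexity, $\mathbb Ef(u^+)-f(x^*)\le2AF_0/(\theta T)\le F_0/2$.

A sample of level $l$ meets $J$ with probability at most $\min\{1,b_lw(J)\}$. Hence Lemma 4 gives (10). ∎

**Remark 1.** The proof works for any positive weights summing to one, with $mq$ replaced by $1/\min_jw_j$. It therefore covers strongly convex sums of convex functions with unequal smoothness constants $L_j$, by taking $w_j\propto L_j$. Every set $J$ is then consulted in $O\big(1+d(\sum_{j\in J}L_j/\mu)^{1/2}\big)$ iterations per stage, in expectation.

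We now turn to routing. The next proof combines the greedy Steiner construction [22] with the shortcutting idea of [21]. Let $r_k=\max_{i\in V_k}\operatorname{dist}(o,i)$, with $r_k=0$ if $V_k$ is empty.

**Lemma 5.** *At an iteration of level $l$, there is a tree rooted at $o$ that reaches $V_k$ and has depth at most $2r_k$. Its expected number of edges is at most*

$$\frac3m\sum_i\sum_{r\ge0}\frac{1-\beta_i(r)}{\beta_i(r)}\min\{1,b_l\beta_i(r)\}.$$

*Proof.* Let $s$ be the least number of edges of a tree containing $V_k\cup\{o\}$. Agents enter $V_k$ independently, each with probability at most $p=\min\{1,b_l/m\}$. We can thus couple $V_k$ with independent uniform variables $U_i\in[0,1]$ so that $V_k\subseteq V'=\{i:U_i\le p\}$.

Join each $i\in V'$ by a shortest path to the nearest member of $\{o\}\cup\{i':U_{i'}<U_i\}$. These paths connect $V'$ to $o$. The path of $i$ is longer than $r$ only if $o\notin\mathcal N_i(r)$ and $U_i$ is the smallest value in $\mathcal N_i(r)$. Since $o$ is uniform and independent of the samples,

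$$\mathbb Es\le\sum_i\sum_{r\ge0}(1-\beta_i(r))\min\Big\{\frac{b_l}m,\frac1{m\beta_i(r)}\Big\}.$$

It remains to reduce the depth while using at most $3s$ edges. Assume $r_k\ge1$, since otherwise no edge is needed. Walk around a smallest tree from $o$ in $2s$ steps, and cut the walk into segments of $r_k$ steps. For each segment after the first that meets $V_k$, add a shortest path from $o$ to one of its agents in $V_k$.

This adds at most $(2s/r_k)r_k=2s$ edges. In the resulting subgraph, every agent of $V_k$ is within $2r_k$ of $o$. Take a breadth-first tree of this subgraph and keep only the branches leading to $V_k$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/(2\kappa)$. With $\lceil\log_2(\kappa/\varepsilon)\rceil$ stages, MS-GT is an $\varepsilon$-accurate single-gradient algorithm whose messages are single vectors. Its expected costs are $O(\log(1/\varepsilon))$ times the following:*

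- *gradients at agent $i$:* $\;q_i+\sqrt{\kappa/m}\,\min\{d\sqrt{q_i},\sqrt q\}$;
- *messages:* $\;m+d\sqrt\kappa\,\Phi$;
- *rounds:* $\;q+\sqrt{\kappa q/m}+D+\sqrt\kappa\min\{D,d\,\Gamma\}$.

*Proof.* After $s$ stages, Theorem 1 gives $\mathbb E\|\hat x-x^*\|^2\le\kappa2^{-s}\|x^*\|^2$. The final broadcast takes $m-1$ messages and at most $D$ rounds. It remains to bound the costs of one stage.

*Gradients.* Each sampled index costs at most two evaluations. By (10), agent $i$ makes at most $2q_i+2Tq_i\sigma(1/(mq_i))$ evaluations in expectation. Lemma 4 bounds $q_i\sigma(1/(mq_i))$ by $4d\sqrt{q_i/m}$. It also gives

$$q_i\,\sigma\Big(\frac1{mq_i}\Big)=\sum_l2^{-l}\min\Big\{q_i,\frac{b_l}m\Big\}\le q\,\sigma\Big(\frac1{mq}\Big)\le600\sqrt{q/m}.\tag{11}$$

*Messages.* Iteration $0$ uses $O(m)$ messages. For the other iterations, sum Lemma 5 over $k$ and apply Lemma 4 with $w=\beta_i(r)$. The trees have at most $12dT\Phi$ edges in total, in expectation. Each edge carries three messages.

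*Rounds.* Let $M_k$ be the largest number of sampled indices at one agent. Iteration $k$ takes at most $4r_k+2M_k+2$ rounds. We have $r_k>r$ exactly when $S_k$ contains an index owned outside $\mathcal N_o(r)$. Apply (10) to these index sets for $r<D$, and average over $o$. This yields

$$\mathbb E\sum_kr_k\le D+T\min\{2D,4d\,\Gamma\}.$$

At level $l$, the number $Y_i$ of indices sampled at agent $i$ is a sum of independent Bernoulli variables. Its mean is at most $b=\min\{q,b_l/m\}$, so $\mathbb E2^{Y_i}\le e^b$. Hence

$$2^{\mathbb EM_k}\le1+\sum_i(\mathbb E2^{Y_i}-1)\le(1+mb)e^b.$$

It follows that $\mathbb EM_k\le\log_2(1+b_l)+2b$. Since $b_l\le4^l(1+l)^4$, the logarithmic terms sum to $O(T)$. By (11), the other terms sum to $O(T\sqrt{q/m})$ over $k\ge1$. Also $M_0=q$. Finally, the terms of order $T$ are absorbed because $D\ge1$ and $\Gamma\ge1/\sqrt2$. ∎

## V. Lower Bounds

Let $\mathcal F_n$ be the class of problems (1) on $\mathbb R^n$ in which every $f_j$ is $\mu$-strongly convex with $L$-Lipschitz gradient. This is the class of [1], and it satisfies Assumption 2 when $\kappa\ge2$. Call an algorithm *$R_0$-bounded* if it never uses more than $R_0$ rounds or more than $R_0$ gradient evaluations. MS-GT is $R_0$-bounded for some $R_0$ independent of $n$.

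We use Nesterov's chain [23], split between two parties as in [6], [24]. Flat regions and a random rotation remove the span assumption, following [25]. Placing many chains in orthogonal subspaces makes one instance hard for many cuts at once.

A *test* $\tau$ is a pair $(P_\tau,Q_\tau)$ of nonempty index sets, possibly equal. Put $w_\tau=\min\{w(P_\tau),w(Q_\tau)\}$. Let $J_{\tau t}=P_\tau$ for odd $t$ and $J_{\tau t}=Q_\tau$ for even $t$.

For the analysis, give each agent one counter per test. It starts at zero and changes by two rules:

- If the counter is $t$ at the start of a round and the agent evaluates a function in $J_{\tau,t+1}$, it becomes $t+1$.
- A message raises the receiver's counter to the sender's, if the latter is larger.

Let $t_\tau$ be the counter of agent 1 when it outputs. Define

$$\psi(w)=\frac1{2\operatorname{arsinh}(2/\sqrt{\kappa w})}=\Omega\Big(\sqrt{\kappa w}+\frac1{\ln(2/w)}\Big),\qquad0<w\le1.\tag{12}$$

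The estimate follows from $\operatorname{arsinh}s\le\min\{s,\ln(1+2s)\}$.

**Lemma 6.** *Fix $\kappa\ge2$, $0<\varepsilon\le1/4$, $R_0$, and finitely many tests with coefficients $\lambda_\tau>0$. For all sufficiently large $n$, every $R_0$-bounded algorithm that is $\varepsilon$-accurate on $\mathcal F_n$ has an instance on which*

$$\sum_\tau\lambda_\tau\,\mathbb Et_\tau\ge\frac12\ln\frac1{3\varepsilon}\sum_\tau\lambda_\tau\psi(w_\tau).$$

*Proof.* *Step 1: The instance.* Set $\rho_\tau=e^{-1/\psi(w_\tau)}$, so that

$$(1-\rho_\tau)^2/\rho_\tau=16/(\kappa w_\tau).\tag{13}$$

Choose $\ell$ with $\rho_\tau^{2\ell}\le\varepsilon$ for all $\tau$. Let $(e_{\tau t})$, $1\le t\le\ell$, be a uniformly random orthonormal family in $\mathbb R^n$. Let the numbers $\gamma_\tau\propto\lambda_\tau\psi(w_\tau)$ sum to one. Choose $s_\tau>0$ with $s_\tau^2\sum_{t=1}^\ell\rho_\tau^{2t}=\gamma_\tau$. Then

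$$x^\circ=\sum_\tau\sum_{t=1}^\ell s_\tau\rho_\tau^te_{\tau t}$$

is a unit vector.

Define affine functions by $g_{\tau t}(x)=\langle e_{\tau,t-1}-e_{\tau t},x\rangle$ for $2\le t\le\ell$, and

$$g_{\tau1}(x)=s_\tau-\langle e_{\tau1},x\rangle,\qquad g_{\tau,\ell+1}(x)=\sqrt{1-\rho_\tau}\,\langle e_{\tau\ell},x\rangle.$$

Let $K=\max_\tau s_\tau$. Define $H$ by $H(0)=0$ and $H'(s)=2\min\{\max\{s,0\},K\}$. For a small $\delta>0$, put $\omega(x)=\delta\sqrt{1+\|x\|^2}$ and

$$f_j(x)=\frac\mu2\|x\|^2+\sum_\tau\sum_{\substack{1\le t\le\ell+1\\ j\in J_{\tau t}}}\frac{Lw_\tau}{32\,w(J_{\tau t})}\Big[2K\omega(x)+H\big(g_{\tau t}(x)-\omega(x)\big)\Big].$$

Constants in $O(\delta)$ below may depend on the fixed data, but not on $n$ or on the orthonormal family.

The map $(g,\omega)\mapsto2K\omega+H(g-\omega)$ is convex and nondecreasing in $\omega$. Each bracket is therefore convex in $x$, and $f_j$ is $\mu$-strongly convex.

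We have $\|\nabla\omega\|\le\delta$ and $\|\nabla^2\omega\|\le\delta$. So each bracket has a Lipschitz gradient, and its Hessian is almost everywhere at most $2\nabla g_{\tau t}\nabla g_{\tau t}^{\mathsf T}+O(\delta)I$. The matrices $2\sum_t\nabla g_{\tau t}\nabla g_{\tau t}^{\mathsf T}$ have norm at most $8$ and act on mutually orthogonal subspaces. The smoothness constant of $f_j$ is thus at most $\mu+L/4+O(\delta)$. For small $\delta$, the instance lies in $\mathcal F_n$.

In $f$, each bracket of test $\tau$ has coefficient $Lw_\tau/32$. Also $0\le g_{\tau t}(x^\circ)\le K$. If $\delta=0$, then for $1\le t\le\ell$, equation (13) gives

$$\langle\nabla f(x^\circ),e_{\tau t}\rangle=s_\tau\rho_\tau^t\Big[\mu-\frac{Lw_\tau}{16}\frac{(1-\rho_\tau)^2}{\rho_\tau}\Big]=0.$$

The gradient has no other components in that case. For $\delta>0$ it follows that $\|\nabla f(x^\circ)\|=O(\delta)$, and hence $\|x^*-x^\circ\|=O(\delta)$.

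*Step 2: Hidden directions.* Call $e_{\tau t}$ *hidden* from an agent if $t$ exceeds its counter for $\tau$. A *schedule* records, for each round, which functions are evaluated, which messages are sent and which agents output. It omits query points and message contents. A schedule determines all counters. The number of schedules is finite and independent of $n$.

Fix the seed and a schedule, and simulate the algorithm with that schedule imposed. If the schedule demands a query, message or output that the agent would not make, use zero. When an agent with counters $(c_\tau)$ makes a query, answer it after deleting all $H$-terms with $t>c_\tau+1$. By induction on rounds, everything an agent has seen in this simulation depends only on the vectors not hidden from it.

Given those vectors, each hidden vector is uniform on the unit sphere of their orthogonal complement. Apply Chebyshev's inequality and a union bound over schedules, queries and vectors. With probability tending to one as $n\to\infty$, every query or output $x$ in every simulation satisfies

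$$|\langle e,x\rangle|\le\tfrac\delta2\|x\|\quad\text{for all }e\text{ hidden from its agent}.\tag{14}$$

The convergence is uniform in the seed and the algorithm.

Each deleted term involves only hidden vectors. Under (14) it has $g_{\tau t}(x)\le\delta\|x\|<\omega(x)$, so its gradient is zero. By induction on rounds, the real run then coincides with the simulation of its own schedule. In particular, the real output $\hat x$ of agent 1 satisfies (14).

*Step 3: The error.* Let $\Pi$ project onto the vectors hidden from agent 1 when it outputs. On the event (14), we have $\|\Pi\hat x\|=O(\delta)\|\hat x\|$, and therefore

$$\|\Pi x^\circ\|\le(1+O(\delta))\|\hat x-x^*\|+O(\delta).$$

In every case $\|\Pi x^\circ\|\le1$. Choose $\delta$ small and then $n$ large. Accuracy then implies $\mathbb E\|\Pi x^\circ\|^2\le2\varepsilon$.

On the other hand, summing the geometric tails gives $\|\Pi x^\circ\|^2\ge\sum_\tau\gamma_\tau\rho_\tau^{2t_\tau}-\varepsilon$. By Jensen's inequality,

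$$3\varepsilon\ge\exp\Big(-2\sum_\tau\frac{\gamma_\tau\,\mathbb Et_\tau}{\psi(w_\tau)}\Big).$$

This is the claimed inequality on average over the orthonormal family. It therefore holds for some family. ∎

Two graph lemmas supply the tests. The first uses the random partitions of [27], [28]. Summing two-party bounds over cuts is an idea from communication complexity [26].

**Lemma 7.** *There are coefficients $\lambda_C\ge0$, indexed by the nonempty proper subsets $C\subset\mathcal V$, with two properties. The cuts containing any given edge have total coefficient at most $2(1+\ln m)$, and*

$$\sum_C\lambda_C\sqrt{\min\{|C|,m-|C|\}/m}\ge\Phi/2.$$

*Proof.* Order the agents uniformly at random. For each radius $r$, assign agent $i$ to the first agent of $\mathcal N_i(r)$. Agents with the same assignment form a cluster. Let $\lambda_C$ be the expected number of radii at which $C$ is a cluster. This is finite, because there is only one cluster for $r\ge D$.

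Fix an edge. Let $N_r$ count the agents within distance $r$ of at least one endpoint, and put $N_{-1}=0$. If the first of these agents is within $r-1$ of an endpoint, both endpoints are assigned to it. The edge is therefore cut at radius $r$ with probability at most $(N_r-N_{r-1})/N_r$. These numbers sum to at most $1+\ln m$. A cut edge borders two clusters, which proves the first property.

Let $\varphi(\beta)=(1-\beta)/\sqrt\beta$, a decreasing function. For $w=|C|/m$, we have $\sqrt{\min\{w,1-w\}}\ge w\varphi(w)$. The cluster of $i$ at radius $r$ lies in $\mathcal N_i(2r)$. The sum in the lemma is thus at least

$$\frac1m\sum_i\sum_{r\ge0}\varphi(\beta_i(2r))\ge\Phi/2.\qquad∎$$

**Lemma 8.** *Let $\Gamma_*$ be the maximum of $\operatorname{dist}(C,C')\sqrt{\min\{|C|,|C'|\}/m}$ over disjoint nonempty sets of agents. Then $\Gamma=O(\Gamma_*\log m)$.*

*Proof.* Let $\phi:\mathcal V\to\mathbb Z$ be 1-Lipschitz with integer median $M$, and let $t\ge1$. The set $\{\phi\ge M+t\}$ is at distance at least $t$ from $\{\phi\le M\}$, which contains at least half the agents. Its fraction of the agents is therefore at most $\Gamma_*^2/t^2$. The lower tail obeys the same bound.

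Summing the tails shows that the mean of $|\phi-M|$ is at most $4\Gamma_*$. The mean of $|\phi(i)-\phi(i')|$ over pairs is then at most $8\Gamma_*$.

We use Bourgain's theorem in the following form [29], [30]. Every $m$-point metric space has a random nonempty subset $Z$ such that, for all $i,i'$,

$$\mathbb E|\operatorname{dist}(i,Z)-\operatorname{dist}(i',Z)|=\Omega\big(\operatorname{dist}(i,i')/\log m\big).$$

Taking $\phi=\operatorname{dist}(\cdot,Z)$ shows that the mean distance between agents is $O(\Gamma_*\log m)$.

Now take $\phi=\operatorname{dist}(i,\cdot)$. Its median $M_i$ is at most twice its mean, and the tail bound gives

$$\sum_r\sqrt{1-\beta_i(r)}\le M_i+\Gamma_*(1+\ln m).$$

Averaging over $i$ completes the proof. ∎

**Theorem 3.** *Fix a graph as in Assumption 1, sizes $q_i$, $\kappa\ge2$, $0<\varepsilon\le1/4$ and $R_0$. Let $n$ be sufficiently large. Every $R_0$-bounded algorithm that is $\varepsilon$-accurate on $\mathcal F_n$ has worst-case expected costs $\Omega(\log(1/\varepsilon))$ times the following:*

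- *(a) rounds in which a given nonempty index set $J$ is evaluated:* $\;1/d+\sqrt{\kappa w(J)}$;
- *(b) gradients at a given agent $i$:* $\;q_i/d+\sqrt{\kappa q_i/m}$;
- *(c) messages:* $\;(m+\sqrt\kappa\,\Phi)/\log m$;
- *(d) rounds:* $\;(D+\sqrt\kappa\,\Gamma)/\log m$.

*For single-gradient algorithms, $q/d+\sqrt{\kappa q/m}$ may be added in (d).*

*Proof.* We apply Lemma 6 and (12), noting that $\ln(1/(3\varepsilon))=\Omega(\log(1/\varepsilon))$. Different terms of a bound may come from different instances, which loses only a constant.

(a) Take the test $(J,J)$. The largest counter grows by at most one per round, and only in rounds in which $J$ is evaluated.

(b) Take the tests $(\{j\},\{j\})$ for the $q_i$ indices of agent $i$, with unit coefficients. Each counter is at most the number of evaluations of its function.

(c) For a cut $C$, let $Q$ consist of the indices on the side of agent 1, and let $P$ consist of the others. Let $X_C$ count the messages crossing the cut.

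Odd counter values are created only on one side, and positive even values only on the other. For $t\ge1$, creating $t+1$ therefore requires a crossing message whose sender has counter exactly $t$. Thus $t_\tau\le X_C+1$. If $X_C=0$, then $t_\tau=0$. In all cases, $t_\tau\le2X_C$.

Let $X$ be the total number of messages. With the coefficients of Lemma 7, we get $\sum_C\lambda_CX_C\le2(1+\ln m)X$. This gives the term $\sqrt\kappa\,\Phi/\log m$. The $m$ single-agent cuts satisfy $\sum_iX_{\{i\}}=2X$, which gives the term $m/\log m$.

(d) Take two sets of agents at distance $\Delta\ge1$. Let $P$ be the indices of the set farther from agent 1, and let $Q$ be those of the other set. Let $R$ be the number of rounds.

Counter values travel one hop per round, so $R\ge(t_\tau-1)\Delta$. If $t_\tau\ge1$, then also $R\ge\Delta/2$, because agent 1 is at least that far from the owners of $P$. Hence $R\ge t_\tau\Delta/2$.

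The sets attaining $\Gamma_*$ give the term $\sqrt\kappa\,\Gamma/\log m$, by Lemma 8. Two agents at distance $D$ give the term $D/\log m$. The last assertion follows from (b) for an agent with $q_i=q$. ∎

**Remark 2.** Each bound in Theorem 3 applies even to an algorithm designed to save that resource alone. Theorem 2 meets (b), (c) and (d) together, within a factor $O(\log^2(mq))$. In this model, saving one resource therefore never forces a polynomial increase in another.

## VI. Examples

The examples are analytical consequences of Theorems 1–3. We omit the factor $\log(1/\varepsilon)$.

### A. Effect of the Network

Counting the agents in each ball gives the following orders. The last column suppresses logarithms.

| Network | $\Phi$ | $\Gamma$ | Optimal messages |
|---|---|---|---|
| Path or ring | $m$ | $m$ | $m\sqrt\kappa$ |
| Square grid | $\sqrt m\log m$ | $\sqrt m$ | $m+\sqrt{m\kappa}$ |
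| Cubic grid | $\sqrt m$ | $m^{1/3}$ | $m+\sqrt{m\kappa}$ |
| Star or complete graph | $\sqrt m$ | $1$ | $m+\sqrt{m\kappa}$ |

Up to logarithms, a planar grid needs no more messages than a complete graph. When $\kappa\ge m$, a ring needs about $\sqrt m$ times as many.

### B. Comparison on a Square Grid

Let all $q_i=q$, and suppress logarithms. The spectral gap has order $1/m$, so accelerated gossip takes $\sqrt{m\kappa}$ communication rounds, each using all links.

| Method | Average gradients per agent | Messages |
|---|---|---|
| Accelerated variance-reduced EXTRA [8] | $q+\sqrt{q\kappa}$ | $m^{3/2}\sqrt\kappa$ |
| Liu, Chen and Luo [10] | $q+\sqrt{q\kappa/m}$ | $m^{3/2}\sqrt\kappa$ |
| Accelerated gradient on a spanning tree [6] | $q\sqrt\kappa$ | $m\sqrt\kappa$ |
| Agent sampling [15] over shortest paths | $q+q\sqrt{\kappa/m}$ | $m^{3/2}+m\sqrt\kappa$ |
| MS-GT | $q+\sqrt{q\kappa/m}$ | $m+\sqrt{m\kappa}$ |

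### C. Equal and Unequal Sample Sizes

For equal sizes and $\kappa\ge mq$, the upper and lower bounds on gradients per agent agree up to a constant, at $\sqrt{q\kappa/m}$. In the present model on fixed graphs, this answers the question of [9] about common constants.

Now let one agent hold $m^2$ samples and every other agent hold one, with $\kappa\ge m^3$. The total number of gradients is $\sqrt{m\kappa}$ up to a logarithm. The usual bound in terms of the total sample size gives $m\sqrt\kappa$. The smaller total agrees with the sequential bound of [11], and MS-GT attains it together with near-optimal traffic and time.

### D. Individual Links of a Tree

Suppose the graph is a tree, and a link has a fraction $w\le1/2$ of the agents on its smaller side. An iteration uses the link only if $S_k$ meets the side without the leader. The leader lies on the smaller side with probability $w$. By (10), the link carries $O(1+d\sqrt{\kappa w})$ messages in expectation. The single-cut argument in Theorem 3(c) gives the lower bound $\Omega(1/d+\sqrt{\kappa w})$. Thus every link of a tree has near-optimal load.

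## VII. Conclusion

We determined, up to logarithmic factors, the gradient, message and round complexity of high-dimensional smooth strongly convex finite sums on every fixed connected undirected network, for arbitrary sample sizes. One algorithm attains all three, because the rate at which it consults a subset of the data scales with the square root of that subset's weight. The algorithm needs a known graph, a shared seed and a leader. Its constants have not been optimized or tested numerically. It remains open whether the logarithm in (10) can be removed, and whether similar bounds hold on directed or time-varying networks.
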